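# A small-gain proof of convergence for an inexact nonconvex ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short convergence proof for the inexact alternating direction method of multipliers (I-ADMM) of Bai, Zhang and Zhang. The proof compares the dual and primal steps in the $\ell^2$ norm and constructs no potential function. Suppose that the smooth term has a Lipschitz gradient, the constraint satisfies a range condition, and an explicit gain $\gamma$ is less than one. Then, unless the augmented Lagrangian values tend to $-\infty$, the stationarity residuals tend to zero. If also an error bound holds, the stationary values are separated and the nonsmooth term is locally weakly convex, then the iterates converge R-linearly to a stationary point. Counterexamples show that the published theorems need two corrections: a constant 16 is too small, and stationarity of cluster points needs an additional hypothesis. With 32 in place of 16 and that hypothesis supplied, we recover all conclusions of the published global and linear convergence theorems.

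**Keywords** Nonconvex optimization · Inexact ADMM · Small-gain argument · Global convergence · Linear convergence rate

**Mathematics Subject Classification** 65K10 · 90C26

## 1 Introduction

This paper concerns the problem

$$\min_{x,y}\ F(x,y):=f(x)+g(y)\quad\text{subject to}\quad Ax+By=b, \tag{1.1}$$

in which $f:\mathbb R^{n_x}\to\mathbb R$ is smooth, $g:\mathbb R^{n_y}\to(-\infty,+\infty]$ is proper and lower semicontinuous, and neither function need be convex. For $w=(x,y,\lambda)$ and $\beta>0$, its Lagrangian and augmented Lagrangian are

$$\mathcal L(w)=F(x,y)-\langle\lambda,Ax+By-b\rangle,\qquad \mathcal L_\beta(w)=\mathcal L(w)+\frac\beta2\|Ax+By-b\|^2 .$$

The alternating direction method of multipliers (ADMM) [3] decreases $\mathcal L_\beta$ in each primal block and then updates $\lambda$, which increases $\mathcal L_\beta$. Analyses of the nonconvex case, such as [5, 11], must control this increase. For dual stepsizes in $(0,2)$, Gonçalves, Melo and Monteiro [4] and Boţ and Nguyen [2] do so by adding weighted squares of past steps to $\mathcal L_\beta$, with the weights tuned to make the sum decrease at every iteration. Bai, Zhang and Zhang [1] extended this approach to I-ADMM, which allows relative errors in both subproblems and includes an expansion linesearch. Their main results are global convergence [1, Theorem 4.2] and linear convergence [1, Theorems 4.4 and 4.5]. A stochastic version, also analyzed with a potential function, appears in [14].

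Our observation is that a decrease at every iteration is unnecessary. It suffices that the primal decrease outweigh the dual increase over each window of iterations, up to a boundary term, and this follows from the triangle inequality in $\ell^2$. The resulting analysis has the following features.

(a) *One inequality gives both global and linear convergence.* Lemma 4.2 bounds the sum of the squared steps over a window. A window starting at the first iteration gives global convergence (Theorem 4.1). Under Assumption 4.3, a window starting at the $k$-th iteration gives the linear rate (Theorem 4.2). There is no potential function, no case distinction on the dual stepsize, and no blockwise expansion of $\mathcal L_\beta$ around a stationary point.

(b) *The hypotheses are weaker than the corrected hypotheses of [1].* One scalar condition $\gamma<1$ replaces three matrix inequalities, and the threshold 1 cannot be raised. Linear convergence does not require a cluster point to be assumed.

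(c) *The theorems of [1] are false as printed, and we prove them with two corrections.* First, under the printed parameter conditions the method can cycle (Example 5.1). We replace the constant 16 in [1, (4.15)] by 32, which is the value the calculation in [1] requires. Second, a cluster point need not be stationary (Example 5.3). It is stationary if $g$ is continuous on its domain or if Assumption 4.3 holds.

Some assertions of [1] concern its potential energies themselves. We recover these in Theorem 4.3 by a short form of the descent calculation of [1], on which Theorems 4.1 and 4.2 do not depend.

Several ingredients are known. The multiplier recursion in Lemma 4.1 comes from [1, 2, 4]. The small-gain principle is classical in control theory [13], and it was applied to distributed convex optimization, in weighted supremum norms, in [7]. Finite-horizon estimates for convex ADMM appear in [15]. The combination of an error bound with separated stationary values goes back to Luo and Tseng [6]; see also [10]. Our two-sided comparison with nearby stationary values follows Wen, Chen and Pong [12, Lemma 3.6], and a one-sided version for subdifferential error bounds is in Pan and Liu [8, Proposition 3.2]. We have not found the window estimate for nonconvex ADMM, or the counterexamples, in earlier work.

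Section 2 collects notation and Sect. 3 recalls the algorithm. Section 4 contains the convergence analysis, Sect. 5 the counterexamples, and Sect. 6 some closing remarks.

## 2 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_D^2=z^{\mathsf T}Dz$, and $\partial$ for the limiting subdifferential. The constants denoted by $C$, and those implicit in $O(\cdot)$, do not depend on the iteration indices.

Split $\mathcal L_\beta(w)=H(w)+g(y)$. The function $H$ is $f$ plus a quadratic, so $\nabla H$ is Lipschitz continuous whenever $\nabla f$ is. If $M$ is its Lipschitz constant, then

$$H(w')\ge H(w)+\langle\nabla H(w),w'-w\rangle-\frac M2\|w'-w\|^2. \tag{2.1}$$

We use two elementary facts about $\partial$ from [9, Chapters 8 and 10]. The first is the sum rule

$$\partial\mathcal L_\beta(w)=\nabla H(w)+\{0\}\times\partial g(y)\times\{0\}. \tag{2.2}$$

The second is closedness: if $w^i\to w$, $\mathcal L_\beta(w^i)\to\mathcal L_\beta(w)\in\mathbb R$, $v^i\in\partial\mathcal L_\beta(w^i)$ and $v^i\to v$, then $v\in\partial\mathcal L_\beta(w)$.

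The set of stationary points of (1.1) is

$$\Omega^*=\{w:\ A^{\mathsf T}\lambda=\nabla f(x),\ B^{\mathsf T}\lambda\in\partial g(y),\ Ax+By=b\}.$$

By (2.2), $w\in\Omega^*$ if and only if $0\in\partial\mathcal L_\beta(w)$. On $\Omega^*$ we have $\mathcal L_\beta=F$.

## 3 Algorithm description

Fix $\beta>0$, $s\in(0,2)$, $\delta\in(0,1)$, $\eta>1$, constants $c_x,c_y>0$ and symmetric positive definite matrices $\mathcal D_x,\mathcal D_y$. In [1], the points in Steps 1 and 2 below are computed from proximal subproblems. Only the acceptance tests matter for the analysis.

**Algorithm 3.1** (I-ADMM [1]) Given $w^0$, repeat the following for $k=0,1,\dots$

1. Find $y^{k+1}$ and $\xi_y^{k+1}\in\partial_y\mathcal L_\beta(x^k,y^{k+1},\lambda^k)$ with
$$\mathcal L_\beta(x^k,y^{k+1},\lambda^k)\le\mathcal L_\beta(w^k)-\tfrac\beta2\|y^{k+1}-y^k\|^2_{\mathcal D_y}, \tag{3.1}$$
$$\|\xi_y^{k+1}\|\le c_y\beta\|y^{k+1}-y^k\|. \tag{3.2}$$

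2. Find $\widehat x^k$ such that, with $\xi_x^{k+1}=\nabla_x\mathcal L_\beta(\widehat x^k,y^{k+1},\lambda^k)$,
$$\mathcal L_\beta(\widehat x^k,y^{k+1},\lambda^k)\le\mathcal L_\beta(x^k,y^{k+1},\lambda^k)-\tfrac\beta2\|\widehat x^k-x^k\|^2_{\mathcal D_x}, \tag{3.3}$$
$$\|\xi_x^{k+1}\|\le c_x\beta\big(\|\widehat x^k-x^k\|+\|y^{k+1}-y^k\|\big). \tag{3.4}$$

3. Set $\widehat r^{k+1}=A\widehat x^k+By^{k+1}-b$ and $\lambda^{k+1}=\lambda^k-s\beta\widehat r^{k+1}$.

4. Set $x^{k+1}=x^k+\alpha_k(\widehat x^k-x^k)$, where $\alpha_k$ is the largest of $1,\eta,\eta^2,\dots$ for which
$$\mathcal L_\beta(w^{k+1})\le\mathcal L_\beta(\widehat x^k,y^{k+1},\lambda^{k+1})-\delta\beta\|x^{k+1}-\widehat x^k\|^2. \tag{3.5}$$
If $\widehat x^k=x^k$, then $x^{k+1}=x^k$.

As in [1], we consider an infinite sequence $\{w^k\}$ generated by the algorithm. Step 1 gives $\partial g(y^k)\neq\emptyset$ for $k\ge1$, so $\ell_k:=\mathcal L_\beta(w^k)$ is finite for those $k$.

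## 4 Convergence analysis

The following two assumptions of [1] are in force throughout this section.

**Assumption 4.1** $\nabla f$ is Lipschitz continuous with a constant $L>0$.

**Assumption 4.2** $\operatorname{Range}(A)$ contains $b$ and $\operatorname{Range}(B)$.

Let $\sigma_A$ be the smallest positive eigenvalue of $AA^{\mathsf T}$, and let $\sigma_x,\sigma_y$ be the smallest eigenvalues of $\mathcal D_x,\mathcal D_y$. Put

$$t=|1-s|<1,\qquad \rho=\frac L\beta,\qquad \mu=\frac{s}{(1-t)^2\sigma_A},$$

and define the *gain* $\gamma>0$ by

$$\gamma^2=\mu\left[\frac{2(\rho+2c_x)^2}{\sigma_x}+\frac{8c_x^2}{\sigma_y}+\frac{\rho^2}{\delta}\right]. \tag{4.1}$$

### 4.1 Technical preliminaries

Denote the lengths of the three primal steps by

$$a_k=\|\widehat x^k-x^k\|,\qquad u_k=\|y^{k+1}-y^k\|,\qquad e_k=\|x^{k+1}-\widehat x^k\|,$$

and define $p_k,q_k,d_k\ge0$ by

$$p_k^2=\beta\Big(\frac{\sigma_x}2a_k^2+\frac{\sigma_y}2u_k^2+\delta e_k^2\Big),\qquad q_k^2=\frac{\|A^{\mathsf T}(\lambda^{k+1}-\lambda^k)\|^2}{s\beta\sigma_A},\qquad d_k^2=p_k^2+q_k^2.$$

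Assumption 4.2 gives $\lambda^{k+1}-\lambda^k\in\operatorname{Range}(A)$, and hence

$$\|\lambda^{k+1}-\lambda^k\|^2\le s\beta\,q_k^2. \tag{4.2}$$

Thus $a_k$, $u_k$, $e_k$, $\|\widehat r^{k+1}\|$ and $\|w^{k+1}-w^k\|$ are all $O(d_k)$. The first lemma reads off three consequences of the updates.

**Lemma 4.1** *For every $k\ge1$,*

$$\ell_{k+1}\le\ell_k-p_k^2+q_k^2, \tag{4.3}$$

$$q_k\le t\,q_{k-1}+(1-t)\sqrt{\mu\beta}\;m_k, \tag{4.4}$$

*where $m_k=\rho(a_k+e_{k-1})+c_x(a_k+u_k+a_{k-1}+u_{k-1})$. Moreover, there is $v^k\in\partial\mathcal L_\beta(w^k)$ with $\|v^k\|=O(d_{k-1})$.*

*Proof* Steps 1, 2 and 4 together lower $\mathcal L_\beta$ by at least $p_k^2$. Step 3 raises it by $\|\lambda^{k+1}-\lambda^k\|^2/(s\beta)\le q_k^2$. This proves (4.3).

By Step 3 and the definition of $\xi_x^{k+1}$,

$$A^{\mathsf T}\lambda^{k+1}=(1-s)A^{\mathsf T}\lambda^k+s\big(\nabla f(\widehat x^k)-\xi_x^{k+1}\big).$$

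Subtract the same identity for $k-1$. Using $\|\widehat x^k-\widehat x^{k-1}\|\le a_k+e_{k-1}$ and (3.4), we get

$$\|A^{\mathsf T}(\lambda^{k+1}-\lambda^k)\|\le t\|A^{\mathsf T}(\lambda^k-\lambda^{k-1})\|+s\beta m_k.$$

Division by $\sqrt{s\beta\sigma_A}$ gives (4.4).

Finally, write $\xi_y^k=\nabla_yH(x^{k-1},y^k,\lambda^{k-1})+\nu^k$ with $\nu^k\in\partial g(y^k)$, and set $v^k=\nabla H(w^k)+(0,\nu^k,0)$. The three blocks of $v^k$ differ from $\xi_x^k$, $\xi_y^k$ and $-\widehat r^k$ only in the point at which $\nabla H$ is evaluated, and these points lie within $O(d_{k-1})$ of $w^k$. The three vectors are $O(d_{k-1})$ by (3.4), (3.2) and (4.2). Since $\nabla H$ is Lipschitz continuous, so is the bound $\|v^k\|=O(d_{k-1})$ established. □

The next lemma takes the place of a potential function.

**Lemma 4.2** *If $\gamma<1$, then for all $1\le k\le K$,*

$$\frac{1-\gamma}{1+\gamma}\sum_{j=k}^Kd_j^2\le\ell_k-\ell_{K+1}+Cd_{k-1}^2. \tag{4.5}$$

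*Proof* For a nonnegative sequence $z$, let $|z|=(\sum_{j=k}^Kz_j^2)^{1/2}$. The delayed sequence $(z_{j-1})$ has norm at most $|z|+z_{k-1}$. Take this norm in (4.4), move $t|q|$ to the left, and divide by $1-t$. This gives

$$|q|\le\sqrt{\mu\beta}\,\big[(\rho+2c_x)|a|+2c_x|u|+\rho|e|\big]+C_0d_{k-1}\le\gamma|p|+C_0d_{k-1}$$

for a constant $C_0$, where the second step is the Cauchy–Schwarz inequality and (4.1). By convexity of the square, $|q|^2\le\gamma|p|^2+C_0^2d_{k-1}^2/(1-\gamma)$. Summing (4.3) gives $|p|^2-|q|^2\le\ell_k-\ell_{K+1}$. Insert these two bounds into the identity

$$\frac{1-\gamma}{1+\gamma}\big(|p|^2+|q|^2\big)=\big(|p|^2-|q|^2\big)+\frac2{1+\gamma}\big(|q|^2-\gamma|p|^2\big).\qquad\square$$

### 4.2 Global convergence and sublinear convergence rate

**Theorem 4.1** *Suppose that Assumptions 4.1 and 4.2 hold, that $\gamma<1$, and that $\ell_k$ does not tend to $-\infty$. Then $\sum_kd_k^2<\infty$, and the following hold.*

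(i) *$\mathcal L_\beta(w^k)$ and $\mathcal L(w^k)$ converge to the same finite limit $F^*$.*

(ii) *$\operatorname{dist}(0,\partial\mathcal L_\beta(w^k))$ and $\operatorname{dist}(0,\partial\mathcal L(w^k))$ are square summable over $k\ge1$. In particular, both tend to zero, and their minima over $1\le k\le K$ are $O(1/\sqrt K)$.*

(iii) *Every cluster point $w^*$ satisfies $\mathcal L_\beta(w^*)\le F^*$, and it is stationary if equality holds. Equality holds whenever $g$ is continuous relative to its domain.*

*Proof* Take $k=1$ in (4.5) and let $K\to\infty$ along a subsequence on which $\ell_{K+1}$ is bounded below. This gives $\sum_kd_k^2<\infty$. Inequality (4.5) also gives $\limsup_K\ell_K\le\ell_k+Cd_{k-1}^2$ for every $k\ge1$. Hence $\limsup\ell_k$ is finite and at most $\liminf\ell_k$, so $\ell_k$ has a finite limit $F^*$.

The residual $r^k=Ax^k+By^k-b$ is the negative of the last block of $v^k$, so $\|r^k\|=O(d_{k-1})$. Now (i) and (ii) follow from

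$$\mathcal L(w^k)=\ell_k-\tfrac\beta2\|r^k\|^2,\qquad v^k-\beta(A^{\mathsf T}r^k,B^{\mathsf T}r^k,0)\in\partial\mathcal L(w^k).$$

For (iii), lower semicontinuity gives $\mathcal L_\beta(w^*)\le F^*$, and in particular $y^*\in\operatorname{dom}g$. Thus equality holds if $g$ is continuous on its domain. When equality holds, $v^k\to0$ and the closedness of $\partial\mathcal L_\beta$ give $0\in\partial\mathcal L_\beta(w^*)$. □

**Remark 4.1** If $\{w^k\}$ has a cluster point, then $\ell_k\not\to-\infty$ automatically, because $\mathcal L_\beta$ is proper and lower semicontinuous.

### 4.3 Linear convergence rate

For the rate we use the same additional assumption as [1].

**Assumption 4.3**

(a) For each $\zeta\ge\inf\mathcal L_\beta$ there are $\epsilon,\kappa>0$ such that $\operatorname{dist}(w,\Omega^*)\le\kappa\operatorname{dist}(0,\partial\mathcal L_\beta(w))$ for all $w$ with $\mathcal L_\beta(w)\le\zeta$ and $\operatorname{dist}(0,\partial\mathcal L_\beta(w))\le\epsilon$.

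(b) $\Omega^*\neq\emptyset$, and for some $\omega^*>0$, any two points of $\Omega^*$ with different values of $F$ are at least $\omega^*$ apart.

(c) There are $\varepsilon,\sigma>0$ such that
$$g(y')\ge g(y)+\langle\nu,y'-y\rangle-\sigma\|y'-y\|^2\quad\text{for all }\nu\in\partial g(y)$$
whenever $y$ and $y'$ lie within $\varepsilon$ of each other and of the projection of $\Omega^*$ onto the $y$-space.

**Theorem 4.2** *Suppose that the hypotheses of Theorem 4.1 and Assumption 4.3 hold. Then $\{w^k\}$ converges R-linearly to a stationary point of (1.1). Moreover, for all large $k$,*

$$|\ell_k-F^*|\le Cd_{k-1}^2. \tag{4.6}$$

*Proof* Add (2.1) to Assumption 4.3(c) and use (2.2). With $\bar\sigma=\sigma+M/2$, this gives

$$\mathcal L_\beta(w')\ge\mathcal L_\beta(w)+\langle v,w'-w\rangle-\bar\sigma\|w'-w\|^2\quad\text{for all }v\in\partial\mathcal L_\beta(w), \tag{4.7}$$

whenever $w$ and $w'$ lie within $\varepsilon$ of each other and of $\Omega^*$.

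Apply Assumption 4.3(a) with $\zeta=\sup_{k\ge1}\ell_k$. For large $k$ it provides $z^k\in\Omega^*$ with $\|w^k-z^k\|\le2\kappa\|v^k\|=O(d_{k-1})$; if $v^k=0$, take $z^k=w^k$. Using (4.7) with $(w,v,w')=(w^k,v^k,z^k)$ and with $(z^k,0,w^k)$, we obtain

$$|\ell_k-\mathcal L_\beta(z^k)|=O(d_{k-1}^2).$$

Since $\|z^{k+1}-z^k\|\to0$, Assumption 4.3(b) shows that $\mathcal L_\beta(z^k)$ is eventually constant. By the last estimate, the constant is $F^*$. This proves (4.6).

Set $T_k=\sum_{j\ge k}d_j^2$. Let $K\to\infty$ in (4.5) and use (4.6). For some $C_1>0$ and all large $k$,

$$T_k\le C_1d_{k-1}^2=C_1(T_{k-1}-T_k),\qquad\text{that is,}\qquad T_k\le\frac{C_1}{1+C_1}\,T_{k-1}.$$

Hence $\|w^{k+1}-w^k\|=O(\sqrt{T_k})$ decays geometrically, and $\{w^k\}$ converges R-linearly to some $w^*$. Since $\operatorname{dist}(w^*,\Omega^*)=0$, we may use (4.7) with $(w^k,v^k,w^*)$. In the limit it gives $\mathcal L_\beta(w^*)\ge F^*$, so $w^*$ is stationary by Theorem 4.1(iii). □

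### 4.4 The potential energies

It remains to connect these results with the statements of [1], which involve two energy sequences. The functions $\psi_1,\psi_2$ used there equal $s^2/(1-t)^2$ and $t/(1-t)$. For $\tau\in(0,\delta)$, the energies [1, (4.13)] are therefore

$$\widehat E^{k+1}=\mathcal L_\beta(\widehat x^k,y^{k+1},\lambda^{k+1})+\widehat\Gamma^k,\qquad E^{k+1}=\ell_{k+1}+\Gamma^k,$$

where

$$\widehat\Gamma^k=(1+\tau)\Big[\frac t{1-t}q_k^2+8\mu\beta c_x^2(a_k^2+u_k^2)\Big],\qquad \Gamma^k=\widehat\Gamma^k+8(1+\tau)\mu\beta\rho^2e_k^2.$$

The parameter conditions [1, (4.14)–(4.16)], with 32 in place of 16 in the second, read

$$\mu\big[2(\rho+c_x)^2+8c_x^2\big]\le\frac{1-\tau}{1+\tau}\,\frac{\sigma_x}2,\qquad \mu c_x^2\le\frac{1-\tau}{1+\tau}\,\frac{\sigma_y}{32},\qquad 8\mu\rho^2\le\frac{\delta-\tau}{1+\tau}. \tag{4.8}$$

**Theorem 4.3** *Suppose that Assumptions 4.1 and 4.2 and (4.8) hold, and that $\{\widehat E^k\}$ is bounded below. Then the hypotheses of Theorem 4.1 are satisfied, and $E^k$ and $\widehat E^k$ both converge to $F^*$. If Assumption 4.3 also holds, then Theorem 4.2 applies, and there is $\theta\in(0,1)$ such that*

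$$0\le E^{k+1}-F^*\le\theta(E^k-F^*)\quad\text{for all large }k.$$

*Proof* By Cauchy–Schwarz, $(\rho+2c_x)^2\le\frac58[2(\rho+c_x)^2+8c_x^2]$. So (4.1) and (4.8) give $\gamma^2<\frac58+\frac14+\frac18=1$.

Next, (4.4) and convexity of the square give $q_k^2\le tq_{k-1}^2+(1-t)\mu\beta m_k^2$. Convexity with weights $\frac12,\frac18,\frac18,\frac18,\frac18$ gives

$$m_k^2\le2(\rho+c_x)^2a_k^2+8c_x^2(u_k^2+a_{k-1}^2+u_{k-1}^2)+8\rho^2e_{k-1}^2.$$

Multiply the bound on $q_k^2$ by $(1+\tau)/(1-t)$ and add $8(1+\tau)\mu\beta c_x^2(a_k^2+u_k^2)$ to both sides. The terms with index $k-1$ sum to $\Gamma^{k-1}$. Writing $\widehat p_k^{\,2}=p_k^2-\delta\beta e_k^2$ and using (4.8), we find

$$\begin{aligned}(1+\tau)q_k^2+\widehat\Gamma^k&\le\Gamma^{k-1}+(1+\tau)\mu\beta\big[(2(\rho+c_x)^2+8c_x^2)a_k^2+16c_x^2u_k^2\big]\\&\le\Gamma^{k-1}+(1-\tau)\widehat p_k^{\,2}.\end{aligned}\tag{4.9}$$

Steps 1–3 give $\mathcal L_\beta(\widehat x^k,y^{k+1},\lambda^{k+1})\le\ell_k-\widehat p_k^{\,2}+q_k^2$. Adding (4.9) yields the first inequality below. The second follows from (3.5) and the last condition in (4.8):

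$$\widehat E^{k+1}\le E^k-\tau(\widehat p_k^{\,2}+q_k^2),\qquad E^{k+1}\le\widehat E^{k+1}-\tau\beta e_k^2.$$

So the two sequences interlace, $E^k$ is bounded below, and $\tau d_k^2\le E^k-E^{k+1}$. It follows that $d_k\to0$, that $\Gamma^k=O(d_k^2)\to0$, and that $\ell_k$ is bounded below. Theorem 4.1 now applies, and both energies decrease to $F^*$.

Under Assumption 4.3, (4.6) gives, for large $k$,

$$0\le E^{k+1}-F^*\le C\tau d_k^2\le C(E^k-E^{k+1}).$$

Take $\theta=C/(1+C)$. □

Theorems 4.1–4.3 contain every conclusion of [1, Theorems 4.2, 4.4 and 4.5], subject to the two corrections described in the introduction.

## 5 Counterexamples

In all three examples the variables are scalars, $A=1$, $b=0$, $\beta=s=1$ and $\delta=1/2$. Thus $\mu=1$ and $\rho=L$.

**Example 5.1** (The constant 16 is insufficient) Take

$$f(x)=-\frac{x^2}{10},\quad g(y)=y^2,\quad B=\frac1{10},\quad L=\frac15,\quad c_x=\frac1{15},\quad c_y=1,\quad\mathcal D_x=\frac25,\quad\mathcal D_y=\frac2{25}.$$

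For $\tau=1/17$, the printed conditions, namely (4.8) with 16 in place of 32, read $\frac8{45}\le\frac8{45}$, $\frac1{225}\le\frac1{225}$ and $\frac8{25}\le\frac5{12}$. All three hold. Assumption 4.3 holds too, because $g$ is convex and $\mathcal L_\beta$ is a quadratic form whose only critical point is $0$.

We claim that $w^k=(-1)^k(5,10,-3)$, with $\widehat x^k=x^{k+1}$, is a run of Algorithm 3.1. By symmetry, it suffices to check one iteration:

| Point | $(-5,-10,3)$ | $(-5,10,3)$ | $(5,10,3)$ | $(5,10,-3)$ |
|---|---|---|---|---|
| $Ax+By$ | $-6$ | $-4$ | $6$ | $6$ |
| $\mathcal L_\beta-97.5$ | $36$ | $20$ | $0$ | $36$ |

The decreases $16$ and $20$ are exactly those required by (3.1) and (3.3). Also $\xi_y=19.3\le20$ and $\xi_x=2=(10+20)/15$, so (3.2) and (3.4) hold. The new multiplier is $3-6=-3$. Finally, $\mathcal L_\beta(\cdot,10,-3)$ is convex with derivative $8$ at $x=5$, so Step 4 returns $\alpha_k=1$.

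The energies are constant along this run, while $|Ax^k+By^k|=6$ for all $k$. Hence [1, Theorems 4.1, 4.2, 4.4 and 4.5] fail as printed.

The slip occurs between (4.20) and (4.21) of [1]. After telescoping, the term $8c_x^2(u_k^2+u_{k-1}^2)$ leaves $16c_x^2u_k^2$, as in our (4.9), but only half of this is accounted for. The parameters chosen for the experiments in [1] satisfy the corrected conditions (4.8) for small $\tau$. We do not claim that 32 is the smallest valid constant.

**Example 5.2** (The threshold in $\gamma<1$ cannot be raised) Take $f=0$, $g(y)=y^2$, $B=1/5$, $c_x=1/8$, $c_y=1$, $\mathcal D_x=1/3$ and $\mathcal D_y=1/5$. The same check shows that $w^k=(-1)^k(3,5,-2)$ is a run. The successive values of $\mathcal L_\beta-25$ are $16,6,0,16$, and $\xi_y=9.2$, $\xi_x=2$. The derivative in Step 4 is $6>0$. Every $L>0$ is a Lipschitz constant of $\nabla f$, and $\gamma^2\to\frac38+\frac58=1$ as $L\downarrow0$. So Theorems 4.1 and 4.2 fail if the threshold 1 is replaced by any larger number.

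**Example 5.3** (A nonstationary limit) Take $f=0$, $B=0$, and the lower semicontinuous function

$$g(y)=\begin{cases}y^2+1,&y>0,\\ y^2+y,&y\le0.\end{cases}$$

Let $\mathcal D_x=1$ and $\mathcal D_y=c_y=2$, and choose $L$ and $c_x$ small enough for (4.8). The sequence $w^k=(0,2^{-k},0)$, with $\widehat x^k=0$, satisfies (3.1)–(3.5), and $\widehat E^k\ge1$. Its limit $0$ is not stationary, because $0\notin\partial g(0)=[1,\infty)$. Thus the last assertion of [1, Theorem 4.2] needs a hypothesis such as the one in Theorem 4.1(iii), even after the constant is corrected.

## 6 Conclusion

Under Assumptions 4.1 and 4.2 and the condition $\gamma<1$, the convergence analysis of I-ADMM reduces to the window estimate (4.5). If the augmented Lagrangian values do not tend to $-\infty$, this estimate makes the steps square summable. With Assumption 4.3, it makes the tails of that sum decay geometrically. The potential energies of [1] are needed only for the assertions that mention them.
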